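# A Near-Linear Lower Bound for Learning Networks from Outbreaks Against an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outbreak in a network reveals a set of nodes that induces a connected subgraph. In the online network inference problem of Angluin, Aspnes and Reyzin, a learner receives such sets one at a time and must connect each of them by adding edges. On $n$ nodes, a competitive ratio of $n-1$ is trivial. It has been open how much randomization helps when the outbreaks are fixed in advance. We show that every randomized learner has competitive ratio at least $n/2^{O(\sqrt{\log n})}$, even with unlimited computation and a hidden network of maximum degree three. The optimal ratio is therefore $n^{1-o(1)}$. In particular, the published ratio $O(n^{2/3}\log^{2/3}n)$ cannot hold without a restriction on the number of outbreaks. For $2^{n^\alpha}$ outbreaks, where $0<\alpha\le1$, we show that the optimal ratio is $n^{\alpha+o(1)}$.

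## I. Introduction

The edges of a network are often hidden, while the processes that spread along them can be observed. Examples are diseases in contact networks and news in social media [1]–[4]. The nodes reached by one outbreak form a connected subgraph, so each observation is a connectedness constraint on the unknown network. The same constraints appear in the design of communication trees [5] and publish/subscribe overlays [6]. When they arrive over time, the difficulty is that an edge which explains one outbreak may be useless for later ones. Randomization is a natural defence, since an adversary who cannot see the learner's edges seems unable to avoid them. We prove that, in the worst case, this defence saves only a factor $n^{o(1)}$.

### A. Preliminaries and notations

All graphs are simple and undirected. We write $e(G)$ for the number of edges of $G$ and $G[S]$ for the subgraph induced by a node set $S$. A *constraint* is a nonempty node set $S$, and $G$ *satisfies* it if $G[S]$ is connected. The logarithm $\log$ has base two and $\ln$ is the natural logarithm.

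We use two standard facts.

- In a hypercube, a set $A$ containing at most half of the nodes has at least $|A|$ edges to its complement [7].
- If $X$ is a sum of independent indicators and $R\ge6\,\mathbb E X$, then $\Pr(X\ge R)\le2^{-R}$ (the Chernoff bound).

### B. Problem statement

A learner knows a set of $n$ nodes and receives constraints $S_1,\dots,S_r$. After seeing $S_t$, it must add edges so that its graph satisfies $S_t$. Edges have unit cost and are never removed. Let $G$ be its final graph, and let $\mathrm{OPT}$ be the least number of edges in a graph satisfying all the constraints.

The adversary is *oblivious*, meaning that the sequence is fixed before the learner draws its random bits. A learner is $c$-competitive if

$$\mathbb E\,e(G)\le c\cdot\mathrm{OPT}$$

for every sequence. We denote the infimum of such $c$ over all learners by $\rho(n)$, and by $\rho(n,r)$ when sequences have length at most $r$.

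Suppose that $m$ nodes appear in constraints of size at least two. Then $\mathrm{OPT}\ge m/2$, while adding every pair inside every constraint costs at most $\binom m2$. Hence $\rho(n)\le n-1$.

The problem was introduced in [1], [2], and Table I lists earlier bounds. Polynomial lower bounds can also be transferred from online hitting set, which has a randomized lower bound of $\Omega(\sqrt m)$ on $m$ elements (see [8, App. C]). The usual reduction spends a node on each element, so this does not go beyond $\sqrt n$.

| Source | Adversary | Competitive ratio |
|---|---|---|
| [1], [2] | adaptive | $\Omega(\sqrt n)$ |
| [3] | oblivious | $\Omega(\log n)$ |
| [1], [2] | oblivious | $O(n^{2/3}\log^{2/3}n)$, see below |
| Proposition 1 | oblivious, $r$ unrestricted | $n^{1-o(1)}$ |
| Proposition 2 | oblivious, $r=\lfloor2^{n^\alpha}\rfloor$ | $n^{\alpha+o(1)}$ |

*Table I: Bounds for online network inference with unit costs.*

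The upper bound $O(n^{2/3}\log^{2/3}n)$ is announced in [2], and quoted in [3], with no condition on $r$. Our results show that a condition is necessary. That ratio is attainable when $\log r\le n^{2/3}/\log^{1/3}n$, which covers all sequences of polynomial length. It is not attainable when $\log r\ge n^{2/3+\delta}$ for a fixed $\delta>0$.

We make two contributions.

1. We prove that $\rho(n)=n^{1-o(1)}$, using hidden graphs of maximum degree three.
2. We determine the exponent of the ratio as a function of the number of constraints. We also show that the lower bound persists for independent outbreaks, and that it disappears for graphs of maximum degree three when the order of infection is revealed.

Our proof hides a random polynomial in the graph and reveals its values one at a time. Hoppenworth, Long, Mahabadi and Tarnawski [9] used a hidden polynomial whose past values say nothing about its future values to prove an $\exp(\Omega(\sqrt{\log n}))$ lower bound for online directed Steiner network. To reach a near-linear bound, we recover values from derivatives along lines, as in private information retrieval [10] and multiplicity codes [11]. Enforcing local consistency by a large family of covering constraints is in the spirit of [12].

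## II. Forcing dense graphs with connectedness constraints

The construction has $N$ stages, each of which reveals one fresh random value. This value can be recovered from the hidden edges leaving any one of many small node sets. The adversary presents constraints that every valid encoding of the value must satisfy. A sparse learner's edges can encode only a small fraction of the possible values, so it needs a new edge at many of the small sets in almost every stage.

Fix an integer $k\ge2$ and set

$$q=2^k,\qquad N=q^k=2^{k^2},\qquad \Delta=k^2q^3+3 .$$

Let $\mathbb F$ be the field with $q$ elements, let $P=\mathbb F^k$ and let $\Sigma=\mathbb F^{kq}$. Thus $|P|=N$ and $|\Sigma|=N^q$. Each point of $P$ lies on $(N-1)/(q-1)\ge N/q$ lines.

Every function $f:P\to\Sigma$ is represented by a unique polynomial with coefficients in $\Sigma$ and degree at most $q-1$ in each variable. The *jet* $J_f(x)$ is the part of $f(x+Y)$ that has total degree at most $k$ in $Y=(Y_1,\dots,Y_k)$. It has $\binom{2k}{k}\le q^2$ coefficients. The set $\mathcal J$ of all polynomials of this form therefore satisfies

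$$|\mathcal J|\le|\Sigma|^{q^2}=2^{k^2q^3}. \tag{1}$$

The first lemma is the decoding step of [10], [11].

**Lemma 1 (Decoding along a line).** For every $z\in P$ and every line $\ell$ through $z$, there is a map $D_{z,\ell}:\mathcal J^{\ell\setminus\{z\}}\to\Sigma$ such that, for all $f$,

$$f(z)=D_{z,\ell}\big((J_f(x))_{x\in\ell\setminus\{z\}}\big).$$

*Proof.* Write $\ell=\{z+\lambda a:\lambda\in\mathbb F\}$ and $g(T)=f(z+Ta)$. Then $\deg g\le k(q-1)$. Substituting $Y=(T-\lambda)a$ in the jet at $z+\lambda a$ gives $g$ modulo $(T-\lambda)^{k+1}$. For $\lambda\ne0$ these moduli are pairwise coprime, and their product has degree $(k+1)(q-1)>\deg g$. The Chinese remainder theorem, applied in each coordinate of $\Sigma$, recovers $g$ and hence $g(0)=f(z)$. The same procedure defines $D_{z,\ell}$ on arbitrary tuples of jets. ∎

The nodes of our graph are the points of $P$ together with a disjoint set $C$ of $N$ nodes. On $P$ we place the Hamming graph, in which two points are adjacent if they differ in exactly one coordinate. On $C$ we place the hypercube of dimension $k^2$. The next two lemmas provide connected sets on each side.

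**Lemma 2 (Connecting the lines).** For each $z\in P$ there are sets $U_{z,\ell}\subseteq P$, one for each line $\ell$ through $z$, such that $U_{z,\ell}$ contains $\ell\setminus\{z\}$ and is connected in the Hamming graph. For fixed $z$, each point belongs to at most $kq$ of these sets.

*Proof.* Fix one direction vector $a$ for each line $\ell$ through $z$. Let $U_{z,\ell}$ consist of the points

$$z+(a_1,\dots,a_i,\lambda a_{i+1},\dots,\lambda a_k),\qquad 0\le i\le k,\quad\lambda\ne0 .$$

The points with $i=0$ form $\ell\setminus\{z\}$. Increasing $i$ by one changes at most one coordinate, and $i=k$ gives $z+a$ for every $\lambda$. The set is thus connected.

A point together with a pair $(i,\lambda)$ determines $a$, and hence the line. Since $\lambda$ is irrelevant when $i=k$, a point lies in at most $k(q-1)+1\le kq$ of the sets. ∎

**Lemma 3 (A large component).** If $Z\subseteq C$ and $|Z|<N/(4k^2)$, then the hypercube with $Z$ deleted has a component with at least $N/2$ nodes.

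*Proof.* Assume that it does not. Then some union $A$ of components has $N/4\le|A|\le N/2$. Indeed, we can take one component of size at least $N/4$ if there is one, and otherwise add components until the size first reaches $N/4$. At least $N/4$ hypercube edges leave $A$, and all of them end in $Z$. This gives $k^2|Z|\ge N/4$, a contradiction. ∎

We next encode jets as edges between $P$ and $C$. A point $x$ with jet $\sigma$ will be joined to a set $\Gamma(x,\sigma)\subseteq C$. For $W\subseteq C$, let

$$A_x(W)=\{\sigma\in\mathcal J:\ \Gamma(x,\sigma)\cap W=\emptyset\}.$$

We call $f$ *balanced* if each node of $C$ belongs to $\Gamma(x,J_f(x))$ for at most $6\Delta$ points $x$.

**Lemma 4 (Encoding jets as edges).** The sets $\Gamma(x,\sigma)$ can be chosen with at most $\Delta$ elements each so that

(a) $|A_x(W)|<N$ for all $x\in P$ and all $W\subseteq C$ with $|W|\ge N/2$;

(b) at least three quarters of all functions $f:P\to\Sigma$ are balanced.

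*Proof.* Form each $\Gamma(x,\sigma)$ from $\Delta$ uniform draws from $C$, with all draws independent. For fixed $x$ and $W$ with $|W|\ge N/2$, a given set of $N$ jets is contained in $A_x(W)$ with probability at most $2^{-\Delta N}$. By (1), property (a) fails with probability at most

$$N\cdot2^N\cdot|\mathcal J|^N\cdot2^{-\Delta N}\le N4^{-N}<\tfrac12 .$$

For fixed $f$ and $w\in C$, the number of $x$ with $w\in\Gamma(x,J_f(x))$ is a sum of independent indicators with mean at most $\Delta$. So $f$ is unbalanced with probability at most $N2^{-6\Delta}\le1/8$. By Markov's inequality, (b) fails with probability at most $1/2$. Some choice therefore has both properties. ∎

We fix such a choice, which may be known to the learner. The hidden graph $H_f$ consists of the Hamming graph on $P$, the hypercube on $C$, and the edges from each $x\in P$ to the nodes of $\Gamma(x,J_f(x))$. If $f$ is balanced, then $H_f$ has maximum degree at most $7\Delta$.

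For $W\subseteq C$ with $|W|\ge N/2$, define

$$B_{z,\ell}(W)=D_{z,\ell}\Big(\prod_{x\in\ell\setminus\{z\}}A_x(W)\Big)\subseteq\Sigma .$$

These are the values that can be encoded along $\ell$ without an edge to $W$. The set does not depend on $f$, and Lemma 4(a) gives

$$|B_{z,\ell}(W)|\le N^{q-1}=|\Sigma|/N. \tag{2}$$

We can now define the sequence $\mathcal S_f$. It has one stage for each $z\in P$, taken in a fixed order. Stage $z$ lists, in a fixed order, all constraints

$$U_{z,\ell}\cup W \tag{3}$$

for which

- $\ell$ is a line through $z$;
- $W\subseteq C$ is connected in the hypercube and $|W|\ge N/2$;
- $f(z)\notin B_{z,\ell}(W)$.

The sequence has at most $N^22^N$ constraints, and its definition makes no reference to the learner. Stage $z$ depends on $f$ only through the value $f(z)$.

**Lemma 5 (Consistency).** The graph $H_f$ satisfies every constraint in $\mathcal S_f$.

*Proof.* Both parts of (3) are connected in $H_f$, so it suffices to find an edge between them. If there were none, then $J_f(x)\in A_x(W)$ for every $x\in\ell\setminus\{z\}$. Lemma 1 would then give $f(z)\in B_{z,\ell}(W)$, and the constraint would not have been listed. ∎

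We call an edge between $P$ and $C$ a *cross edge*.

**Lemma 6 (Cost of learning).** Let $f:P\to\Sigma$ be uniformly random. On the sequence $\mathcal S_f$, every learner ends with at least

$$M=\frac{N^2}{8k^3q^2}$$

cross edges with probability at least $3/4$.

*Proof.* Consider stage $z$. Condition on the learner's random bits and on the values of $f$ at the earlier points. This determines the learner's graph at the start of the stage, while $f(z)$ remains uniform on $\Sigma$.

Assume that this graph has fewer than $M$ cross edges. For each line $\ell$ through $z$, let $Z_\ell$ be the set of nodes in $C$ that the learner has joined to $U_{z,\ell}$. By Lemma 2,

$$\sum_\ell|Z_\ell|<kqM=\frac{N}{2q}\cdot\frac{N}{4k^2}.$$

Fewer than $N/(2q)$ lines thus have $|Z_\ell|\ge N/(4k^2)$. Since there are at least $N/q$ lines, we can select exactly $N/(2q)$ of them with $|Z_\ell|<N/(4k^2)$. For each selected line, Lemma 3 gives a set $W_\ell\subseteq C\setminus Z_\ell$ that is connected in the hypercube and has at least $N/2$ nodes.

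The selected lines and the sets $W_\ell$ depend only on the conditioning. By (2) and a union bound, with probability at least $1-1/(2q)$ we have

$$f(z)\notin B_{z,\ell}(W_\ell)\quad\text{for every selected }\ell .$$

In that event, all the constraints $U_{z,\ell}\cup W_\ell$ occur in stage $z$. The learner starts the stage with no edge between $U_{z,\ell}$ and $W_\ell$, and it must end the stage with one. By Lemma 2, one new edge serves at most $kq$ lines. The learner therefore adds at least $N/(2kq^2)$ cross edges.

Call a stage *cheap* if it starts with fewer than $M$ cross edges and adds fewer than $N/(2kq^2)$. We have shown that the expected number of cheap stages is at most $N/(2q)\le N/8$. If the learner ends with fewer than $M$ cross edges, then the number of stages that are not cheap is less than

$$M\cdot\frac{2kq^2}{N}=\frac{N}{4k^2}<\frac N2 .$$

More than $N/2$ stages are then cheap. By Markov's inequality, this has probability at most $1/4$. ∎

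Reducing the degrees of the hidden graph gives our main result.

**Proposition 1 (Oblivious lower bound).** Let $n$ be sufficiently large. For every randomized learner on $n$ nodes, there is a fixed sequence of $2^n$ constraints, all satisfied by one graph of maximum degree three, on which

$$\Pr\Big(e(G)\ge n^2\,2^{-13\sqrt{\log n}}\Big)\ge\frac12 .$$

Consequently,

$$\tfrac13\,n\,2^{-13\sqrt{\log n}}\le\rho(n,2^n)\le\rho(n)\le n-1 .$$

*Proof.* Let $n_k=14N\Delta$, which is at most $16k^22^{k^2+3k}$. Choose the largest $k$ with $n_k\le n$. Replace each node $v\in P\cup C$ by a set $Q_v$ of $7\Delta$ nodes, and replace each constraint $S$ by $\bigcup_{v\in S}Q_v$. The other $n-n_k$ nodes are unused. Since $N^22^N\le2^n$, we can append singleton constraints until the length is exactly $2^n$.

Suppose that $f$ is balanced. Place a path on each $Q_v$. For every edge $uv$ of $H_f$, join a node of $Q_u$ to a node of $Q_v$, using each node for at most one such edge. This is possible because the degrees in $H_f$ are at most $7\Delta$. The resulting graph has maximum degree at most three, and by Lemma 5 it satisfies the new constraints.

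A learner for the new sequence gives a learner for $\mathcal S_f$: delete the unused nodes and contract each $Q_v$. Contraction preserves connectedness and does not increase the number of edges. By Lemmas 4(b) and 6, with probability at least $1/2$ the random function $f$ is balanced and $e(G)\ge M$. By averaging, there is a fixed balanced $f$ for which $e(G)\ge M$ with probability at least $1/2$ over the learner's random bits.

It remains to compare $M$ with $n$. We have $n<n_{k+1}\le(k+1)^22^{k^2+5k+8}$ and $k\le\sqrt{\log n}$. For large $n$ this gives

$$M=\frac{2^{2k^2-2k-3}}{k^3}\ge\frac{n^2\,2^{-12k-19}}{k^3(k+1)^4}\ge n^2\,2^{-13\sqrt{\log n}} .$$

The bound on the ratio follows from $\mathrm{OPT}\le3n/2$. ∎

## III. Applications

### A. Learning from a limited number of outbreaks

The sequences above are exponentially long. We now show that this is necessary, and that the logarithm of the length governs the exponent of the ratio.

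The upper bound below uses known techniques: the fractional algorithm of [2], [13], the rounding applied to ordered constraints in [3], and a contraction argument as in [14]. We include its proof to make the comparison self-contained.

**Proposition 2 (Dependence on the number of constraints).** For all sufficiently large $r\le2^n$,

$$\frac{\log r}{2^{O(\sqrt{\log\log r})}}\le\rho(n,r)\le O\big(\log n\cdot\log(nr)\big).$$

In particular, $\rho(n,\lfloor2^{n^\alpha}\rfloor)=n^{\alpha+o(1)}$ for every fixed $\alpha\in(0,1]$.

*Proof.* For the lower bound, apply Proposition 1 on $\lfloor\log r\rfloor$ of the nodes.

For the upper bound, give every pair $p$ of nodes the initial weight $w_p=1/n^2$. When $S_t$ arrives, repeatedly find a partition of $S_t$ into two nonempty parts whose crossing pairs have total weight below one, and double the weights of those pairs. Stop when no such partition remains.

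Each doubling step adds less than one to the total weight. It also doubles the weight of an edge of a fixed optimal graph, and each such edge is doubled at most $2\log n+1$ times. At all times,

$$\sum_pw_p\le\tfrac12+(2\log n+1)\,\mathrm{OPT}. \tag{4}$$

Let $\theta_{p,i}$ be independent and uniform on $[0,1]$, and let $\tau_t=\lceil4\log(nt)\rceil$. After updating the weights for $S_t$, add every pair $p\subseteq S_t$ with $\theta_{p,i}\le w_p$ for some $i\le\tau_t$. If $S_t$ is still disconnected, repair it with fewer than $n$ further edges. The weights do not depend on the thresholds $\theta_{p,i}$, so the expected cost without repairs is at most $\tau_r$ times the right side of (4).

To bound the repairs, fix $t$ and expose the edges selected inside $S_t$ in rounds $i=1,\dots,\tau_t$, starting from the empty graph. Suppose that there are $c\ge2$ components before a round. The pairs leaving any one component have total weight at least one, so that component receives an outgoing edge with probability at least $1-e^{-1}$. The number $c'$ of components after the round thus satisfies

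$$\mathbb E[c'-1]\le c-1-\tfrac12(1-e^{-1})c\le2^{-1/2}(c-1).$$

A repair is therefore needed with probability at most $n2^{-\tau_t/2}\le1/(nt^2)$. The total expected cost of repairs is at most $\sum_tt^{-2}<2$. This proves the bound when $\mathrm{OPT}\ge1$, and no edge is added when $\mathrm{OPT}=0$. ∎

### B. Learning from independent outbreaks

In statistical models, outbreaks are drawn independently from an unknown distribution. This assumption does not remove the lower bound when the number of observations is unrestricted.

**Proposition 3 (Independent outbreaks).** For every sufficiently large $n$ there is a sample size $m$ with the following property. For every learner, there are a graph of maximum degree three and a distribution on its connected node sets such that, after $m$ independent samples, $e(G)\ge n^22^{-13\sqrt{\log n}}$ with probability at least $1/4$.

*Proof.* Let $r=2^n$ and $\delta=1/(4r)$. Draw indices $I_1,I_2,\dots$ independently from $\{1,\dots,r\}$, with $\Pr(I_j=t)$ proportional to $\delta^t$. Index $t$ appears before all larger indices with probability at least $1-\delta$. The first appearances are thus in increasing order with probability at least $3/4$.

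Choose $m$ so that all indices appear among the first $m$ draws with probability at least $3/4$. Let $E$ be the event that both properties hold, so that $\Pr(E)\ge1/2$.

Given a learner $\mathcal A$, define a learner $\mathcal A'$ for fixed sequences as follows. It first draws $I_1,\dots,I_m$ conditioned on $E$. On receiving $S_t$, it continues feeding $S_{I_1},S_{I_2},\dots$ to $\mathcal A$ and copies the edges that $\mathcal A$ adds. It stops just before the first appearance of $t+1$, or at the end if $t=r$.

Proposition 1 gives a hard sequence $S_1,\dots,S_r$ for $\mathcal A'$. Take the distribution of $S_{I_1}$. Conditioned on $E$, the learner $\mathcal A$ reaches the stated number of edges with probability at least $1/2$. ∎

### C. Learning with the order of infection

In the model of [3], each outbreak is listed in an order in which every node except the first has an earlier neighbor in the hidden graph. Every connected set admits such an order. For hidden graphs of maximum degree three, revealing it lowers the number of edges needed from $n^{2-o(1)}$ to $O(n\log n)$. The proof applies the classical strategy of following a random consistent hypothesis [15] at each node.

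**Proposition 4 (Ordered outbreaks).** Let $n\ge4$. There is a learner that adds at most $3n(1+3\ln n)$ edges in expectation on every fixed sequence of ordered outbreaks from a graph of maximum degree three.

*Proof.* For each node $v$, rank the triples of other nodes uniformly at random. Call a triple *alive* if it contains a predecessor of $v$ in every outbreak so far in which $v$ occurs and is not first. A triple containing the true neighbors of $v$ is always alive. After each outbreak, the learner joins every node $v$ to its highest-ranked alive triple. Each node of the outbreak except the first is then joined to a predecessor, so the outbreak is connected.

Fix $v$ and list its triples from the longest-lived to the shortest-lived, breaking ties by a fixed rule. This list does not depend on the ranking. The $j$th triple is used only if it ranks highest among the first $j$, which has probability $1/j$. There are at most $n^3$ triples, so the expected number used for $v$ is at most $1+3\ln n$. Each of them costs at most three edges. ∎

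## IV. Conclusion

We showed that the randomized competitive ratio of online network inference with unit costs is $n^{1-o(1)}$ against an oblivious adversary. A fixed sequence of outbreaks in a graph of maximum degree three can force a learner to add $n^{2-o(1)}$ edges. The exponent of the ratio falls to $\alpha$ when the number of outbreaks is limited to $2^{n^\alpha}$. A factor $2^{O(\sqrt{\log n})}$ still separates our lower bound from the trivial upper bound. It comes from the length of the lines and the size of the jets, and we leave open whether it can be made polylogarithmic.
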